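# A Few Knowledge Matrices Are Enough: Exact Recovery of Deep Random ReLU Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge matrix of a ReLU network at an input contracts all layers into one matrix, in which no hidden neuron is visible. We prove that the contraction can be undone efficiently from very few inputs. Take a network of any fixed depth, with $n$ units in every layer and Gaussian weights centered to have zero row and column sums. From its knowledge matrices at $O(\log n)$ random inputs, a polynomial-time algorithm computes every hidden activation pattern at those inputs and every weight to arbitrary precision, up to permutation and positive rescaling. It chooses no input, locates no boundary between linear regions, and tolerates errors of constant operator norm in the Jacobians. The number of inputs is optimal up to a constant. Observing all hidden activations instead requires order $n$ inputs. The proof rests on a comparison theorem: for one typical draw of the weights, the network's own gates have the same second moments as independent coin flips, in operator norm and away from the constant direction.

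## 1 Introduction

A representation of a network's behavior can be judged by how much of the network it gives back. Armenta (2026) studies this question at a single input for the knowledge matrix, the contraction of the quiver representation that the network induces on that input (Armenta and Jodoin, 2021; Leblanc et al., 2024). For ReLU networks he shows that the matrix determines the local affine map and that hidden activations do not. He also shows that the contraction loses information, since non-isomorphic networks can share all their knowledge matrices.

This leaves the inverse problem. One matrix describes one linear region among exponentially many, and it is a product in which both the weights and the activation masks are unknown. Can the factors be computed from a few such products? We show that they can for wide random networks of any fixed depth. Our contributions are the following.

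1. **Recovery** (Theorem 3.2). From $O(\log n)$ passively observed knowledge matrices, a polynomial-time algorithm finds all masks and converges geometrically to the weights. Under noise, the weight error is at most a constant times the Jacobian error.
2. **Optimality and separation** (Theorem 3.3). No method succeeds with $(1-\gamma)\log_2 n$ knowledge matrices, or with all hidden activations at $n/2$ inputs.
3. **Gate independence** (Theorem 4.1). Gates are functions of the weights, but they can be replaced by independent signs in the second moments that the algorithm needs.

The idea behind the algorithm is short. Attach a sign to each observed Jacobian and average. The average has operator norm close to one exactly when the signs nearly follow the on/off pattern of some hidden neuron, at any depth, or its negative. With $O(\log n)$ inputs there are polynomially many sign patterns, so we can try them all.

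Section 2 reviews earlier work and Section 3 states the main results. Section 4 gives the probabilistic ingredients and Section 5 the algorithm. Sections 6 and 7 discuss limitations and conclude. All proofs are in Appendix A.

## 2 Previous Work

Work on identifiability asks whether a ReLU network's function determines its weights. Phuong and Lampert (2020) treat non-increasing widths. Grillo and Montúfar (2026) find open sets of identifiable parameters in every architecture whose input and hidden layers have width at least two. Stock and Gribonval (2023) and Bona-Pellissier et al. (2022) give conditions for local identifiability from a finite sample. We take the notion of equivalence from this literature. Our question is computational.

Extraction algorithms choose their queries so as to locate region boundaries (Rolnick and Kording, 2020; Carlini et al., 2020; Daniely and Granot, 2023). Closest to us, Milli et al. (2019) recover a scalar network with one hidden layer of $h$ units from $O(h\log h)$ chosen gradient queries. They ask whether a nearly linear number suffices for deeper networks. Our matrices contain $O(n\log n)$ gradients in total, so Theorem 3.2 attains that count for random networks with $n$ outputs, without choosing the inputs. From output values alone, Daniely et al. (2023) approximate random networks of constant depth in time whose exponent depends on the accuracy. We know of no earlier polynomial-time recovery of a deep ReLU network from a number of inputs sublinear in its width.

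The algorithm borrows several ideas. Fiedler et al. (2023) find products of weight matrices as rank-one elements in a space of Hessians of a smooth network. Isolating a tensor component as the top singular pair of a contraction is standard; see Schramm and Steurer (2017). So is spectral initialization followed by local descent (Keshavan et al., 2010; Zhong et al., 2017). The rank-one matrices we look for are averaged versions of the crossing dyads of Armenta (2026).

Treating gates as independent of weights is a common device. Hanin and Nica (2020) justify it for Jacobian norms at one input, and Yang (2020) for limiting normalized traces. We need a statement that holds for fixed weights, averaged over all inputs, and uniformly over test matrices that may depend on the weights. Our proof uses Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) and asymptotic freeness (Voiculescu, 1991).

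## 3 Logarithmically many knowledge matrices return the network

Fix a depth $L\ge2$. Every layer, including input and output, has $n$ units. The activation is $f(z)=z+|z|$, which is ReLU with a convenient factor of two. The network computes

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=f(z_\ell),\qquad \Psi(x)=z_L .$$

The *gate* $s_k(x)$ of a hidden unit $k$ is $+1$ if its pre-activation is positive and $-1$ otherwise. Let $S_\ell$ be the diagonal matrix of the gates in layer $\ell$. The knowledge matrix is

$$\mathrm M(x)=[\,J(x)\,\mathrm{diag}(x)\mid 0\,],\qquad J=W_L(I+S_{L-1})W_{L-1}\cdots(I+S_1)W_1 .\tag{1}$$

A Gaussian input almost surely has no zero coordinate, so $x$ and $\mathrm M(x)$ give $J(x)$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices. Constants depend only on $L$ unless stated otherwise, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability tending to one as $n\to\infty$. Put $e=\mathbf 1/\sqrt n$ and $\Pi=I-ee^\top$.

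**Definition 3.1 (Centered random network).** A *centered random network* has weights $W_\ell=\Pi\Gamma_\ell\Pi$, where all entries of $\Gamma_1,\dots,\Gamma_L$ are independent $\mathcal N(0,1/n)$. A *copy* of $W$ is obtained by permuting each hidden layer and rescaling, $W_\ell\mapsto\Lambda_\ell W_\ell\Lambda_{\ell-1}^{-1}$, with $\Lambda_\ell$ positive diagonal and $\Lambda_0=\Lambda_L=I$.

Copies compute the same function. The right factor $\Pi$ is the mean subtraction of weight standardization (Brock et al., 2021). The left factor is that of layer normalization (Ba et al., 2016).

**Theorem 3.2 (Recovery).** *For every $L$ there are constants $K,\nu,C>0$ and a deterministic algorithm with the following property. Let $W$ be a centered random network, let $N=\lceil K\log n\rceil$, and let $x_1,\dots,x_{2N}$ be independent standard Gaussian inputs. The algorithm receives an accuracy $\varepsilon\in(0,1/2)$, the inputs, and matrices*

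$$\widehat J_j=J(x_j)+E_j,\qquad \|E_j\|\le\nu,$$

*where $E_j$ is any measurable function of $W$ and $x_j$. It uses $n^{O(1)}\operatorname{polylog}(1/\varepsilon)$ arithmetic operations. With high probability there is a copy $W^\star$ of $W$, with scaling factors in $[1/2,2]$, such that the algorithm returns*

*(i) the exact gates of all hidden units of $W^\star$ at all $2N$ inputs, and*

*(ii) weights $W^{\rm out}$ with $\|W^{\rm out}-W^\star\|_F\le C\max_j\|E_j\|_F+\varepsilon$.*

The sample does not depend on $\varepsilon$. With exact knowledge matrices, the output network reproduces $\Psi(x)$ and all hidden activations of $W^\star$ within $O(\varepsilon)\|x\|$ at every $x\in\mathbb R^n$. The Jacobians have operator norm of order one, so the permitted noise is a constant fraction of the signal.

For the converse we ask much less of an estimator. Say that it *finds the first layer* if it outputs $n$ vectors, at least two thirds of which lie within angle $\pi/12$ of distinct rows of $W_1$.

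**Theorem 3.3 (Lower bounds).** *Let $W$ be a centered random network and fix $\gamma>0$. An estimator finds the first layer with probability at most $1/2+o(1)$ if it receives $N$ standard Gaussian inputs together with either*

*(i) their knowledge matrices and all of $z_1,\dots,z_L$, where $N\le(1-\gamma)\log_2n$; or*

*(ii) all of $z_1,\dots,z_L$, where $N\le n/2$.*

Recovery therefore takes $\Theta(\log n)$ inputs with knowledge matrices and $\Omega(n)$ with hidden activations.

## 4 The gates behave like independent signs

A *word* is a fixed product of letters $W_\ell$, $W_\ell^\top$ and $S_\ell$. With $W$ held fixed, $\mathbb E_x$ averages a word over the gates of a standard Gaussian input. By contrast, $\mathbb E_\sigma$ averages it over independent uniform signs $\sigma_k$ substituted for the gates.

**Theorem 4.1 (Gate independence).** *For any two words $w,w'$ there is $c>0$ such that, with high probability over $W$,*

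$$\big\|\mathbb E_x[\Pi w\Pi\otimes\Pi w'\Pi]-\mathbb E_\sigma[\Pi w\Pi\otimes\Pi w'\Pi]\big\|\le n^{-c},\tag{2}$$

$$\big\|\mathbb E_x[(\Pi we)(\Pi we)^\top]\big\|\le n^{-c}.\tag{3}$$

Take $w'=I$ in (2), and apply (3) to $w$ and $w^\top$. This gives, in operator norm,

$$\mathbb E_xw=\Pi(\mathbb E_\sigma w)\Pi+(e^\top\mathbb E_xw\,e)\,ee^\top+o(1).\tag{4}$$

Independent signs are easy to compute with. For $a>b$ put $W_{a:b}=W_a\cdots W_{b+1}$, and write $\omega_{qp}$ for its entry at units $q$ of layer $a$ and $p$ of layer $b$. For a hidden unit $k$ in layer $\ell$, let $u_k$ be column $k$ of $W_{L:\ell}$ and let $v_k^\top$ be row $k$ of $W_{\ell:0}$. Let $U$ and $V$ be the $n\times(L-1)n$ matrices with columns $u_k$ and $v_k$. Expanding (1) gives

$$J=W_{L:0}+\sum_ks_k\,u_kv_k^\top+R,\qquad R=\sum s_{k_1}\cdots s_{k_t}\;\omega_{k_tk_{t-1}}\cdots\omega_{k_2k_1}\;u_{k_t}v_{k_1}^\top .\tag{5}$$

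The last sum runs over chains of $t\ge2$ hidden units in strictly increasing layers.

With the gates fixed, the derivative of $J$ in a direction $X=(X_1,\dots,X_L)$ of weight space is $\dot J=\sum_\ell B_\ell X_\ell A_\ell$, where $B_L=A_1=I$ and otherwise

$$B_\ell=W_L(I+S_{L-1})\cdots W_{\ell+1}(I+S_\ell),\qquad A_\ell=(I+S_{\ell-1})W_{\ell-1}\cdots(I+S_1)W_1 .$$

**Lemma 4.2 (Individual neurons).** *There is $c>0$ such that the following hold with high probability over $W$, uniformly in the hidden unit $k$.*

*(i) Each $\|W_\ell\|\le3$. All entries of $U^\top U-I$, $V^\top V-I$ and $W_{a:b}$ are $\tilde O(n^{-1/2})$. The rows of $W_{a:b}$ have norm $1+o(1)$, and $u_k^\top W_{L:0}v_k=1+o(1)$.*

*(ii) Outside a set of inputs of probability $1/n$, $\;u_k^\top J(x)v_k=1+s_k(x)+o(1)$ for all $k$.*

*(iii) $\mathbb E_x[s_k(x)\langle v_k,x\rangle]\ge c$.*

*(iv) Outside a set of inputs of probability $o(1)$, the Gram matrices of $(B_\ell e)_{\ell=1}^L$ and of $(A_\ell^\top e)_{\ell=1}^L$ are at least $cI$.*

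Part (ii) says that each hidden gate can be read by thresholding one linear functional of the Jacobian.

Let $\mathfrak g$ be the space of infinitesimal rescalings, $X_\ell=\Lambda_\ell W_\ell-W_\ell\Lambda_{\ell-1}$ with $\Lambda_\ell$ diagonal and $\Lambda_0=\Lambda_L=0$. These directions have $\dot J=0$. All other directions are visible, with a constant independent of the width.

**Proposition 4.3 (Local conditioning).** *There is $c>0$ such that, with high probability over $W$, every $X$ satisfies*

$$\mathbb E_x\Big\|\sum_\ell B_\ell X_\ell A_\ell\Big\|_F^2\ge c\,\operatorname{dist}_F(X,\mathfrak g)^2 .$$

## 5 The algorithm: neurons first, then weights

Fix a small $\eta>0$ depending on $L$, and set $K=\eta^{-8}$ and $\nu=\eta^2$. Split the sample into two batches of size $N$, with averages $\operatorname{avg}_1$ and $\operatorname{avg}_2$. The constants $C_0,C_1,r,\mu$ below depend only on $L$.

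**Stage 1: find the neurons.** For each $t\in\{\pm1\}^N$, with mean $\bar t$, form
$$\widehat J[t]=\operatorname{avg}_1\,(t_j-\bar t)\widehat J_j .$$
If $\|\widehat J[t]\|\ge1-\eta$, take its top singular vectors $\hat u,\hat v$. Assign to each of the $2N$ inputs the gate $+1$ if $|\hat u^\top\widehat J_j\hat v|>1$, and $-1$ otherwise. Keep one pair $(\hat u_k,\hat v_k)$ for each pattern obtained on the first batch. Let $\mathbf S_j$ be the diagonal matrix of all gates assigned to $x_j$.

**Stage 2: orient and sharpen.** By semidefinite programming, find a matrix of operator norm at most $C_0$ whose $k$th column is within $C_0\eta$ of $\hat v_k$ for every $k$. Multiply column $k$ by the sign of $\operatorname{avg}_2(\mathbf S_j)_{kk}\langle\hat v_k,x_j\rangle$, and call the result $Y_0$. Iterate
$$Y_{i+1}=\operatorname{avg}_2\widehat J_jY_i\mathbf S_j\quad(i\text{ even}),\qquad Y_{i+1}=\operatorname{avg}_2\widehat J_j^\top Y_i\mathbf S_j\quad(i\text{ odd}).$$
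For an even constant $r$, set $\widehat V=Y_r$ and $\widehat U=Y_{r+1}$.

**Stage 3: assemble the layers.** Form $\widehat\Omega=\operatorname{avg}_2\mathbf S_j\widehat U^\top\widehat J_j\widehat V\mathbf S_j$. The layer of a unit is the integer nearest to the squared norm of its row. For $1<\ell<L$, let $\widehat W_\ell=\Pi\widehat\Omega_{\ell,\ell-1}\Pi$, using the corresponding block. Take the rows of $\widehat W_1$ from the first hidden layer's columns of $\widehat V$. Take the columns of $\widehat W_L$ from the last hidden layer's columns of $\widehat U$.

**Stage 4: solve the equations.** Let $F_j(W')$ be the product (1) with weights $W'$ and the gates assigned to $x_j$. Write $\operatorname{row}_k$ for the incoming weights of hidden unit $k$. With $j$ ranging over the second batch, put
$$F(W')=\Big(\big(N^{-1/2}F_j(W')\big)_j,\ \big(\langle\operatorname{row}_k(W'-\widehat W),\operatorname{row}_k\widehat W\rangle\big)_k\Big),\qquad y=\Big(\big(N^{-1/2}\widehat J_j\big)_j,\ 0\Big).$$
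The second component fixes the scale of each neuron. Let $\mathcal L$ be the derivative of $F$ at $\widehat W$, and let $\mathcal B=\{W':\max_\ell\|W'_\ell-\widehat W_\ell\|\le C_1\eta\}$. Starting at $\widehat W$, repeat
$$W'\leftarrow\operatorname{Proj}_{\mathcal B}\big(W'-\mu\,\mathcal L^*(F(W')-y)\big)$$
for $O(\log(n/\varepsilon))$ steps. The Frobenius projection onto $\mathcal B$ clips singular values.

Stage 1 estimates each $v_k$ well, but the errors of different neurons could align. Stage 2 turns these estimates into one that is accurate in operator norm, which is the accuracy Stage 4 needs.

## 6 Limitations

**(L1) The model.** The weights are random and centered, there are no biases, the inputs are Gaussian, and the output is as wide as the hidden layers. Both centerings are used in the proof. We make no claim about trained or convolutional networks.

**(L2) The depth.** It is fixed. Our value of $K$, and with it the exponent in the running time, grows rapidly with $L$.

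**(L3) Practice.** The results are asymptotic in the width, and we report no experiments.

## 7 Conclusion

For centered random networks, a logarithmic number of knowledge matrices determines the gates, the weights and hence the hidden activations at every input. All of these can be computed stably in polynomial time. Hidden activations need exponentially more inputs to yield the same information. The analysis of the algorithm uses the randomness of the weights only through Section 4, so an extension to trained networks would begin by establishing analogues of those statements.

## Appendix A. Proofs

An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. Polynomially many such events may be intersected. We use the following standard facts.

- An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has norm at most $3$ overwhelmingly, and its norm has bounded moments.
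- A polynomial of bounded degree in Gaussian variables is overwhelmingly within $\tilde O(1)$ standard deviations of its mean (Janson, 1997, Chapter 6).
- *Matrix Hoeffding* (Tropp, 2012). The average of $N$ independent, identically distributed matrices of side $n^{O(1)}$ and norm at most $b$ is within $t$ of its mean, except with probability $n^{O(1)}e^{-Nt^2/(32b^2)}$.

Standard basis vectors are written $\delta_k$.

### A.1 Preliminaries

Consider $m$ independent standard Gaussian inputs, where $m=1$ or $m=\lceil n^{c_0}\rceil$. Call a quantity *tiny* if its norm is overwhelmingly at most $m^{O(1)}\tilde O(n^{-1/2})$. Finitely many exponents occur below. We choose $c_0>0$ so small that every tiny quantity is $o(m^{-4}n^{-1/3})$.

Let $\phi_0(t)=t$. For $\ell\ge1$, let $\phi_\ell$ be $f$ shifted and scaled to have mean zero and variance one under $\mathcal N(0,1)$.

**Lemma A.1 (Conditioning on the forward passes).** *There are standard Gaussian vectors $g_{\ell j}$, with $g_{0j}=x_j$, and matrices $G_\ell$ with $\mathcal N(0,1/n)$ entries, all independent, with the following properties. Define the $n\times m$ matrices $Z_\ell=[g_{\ell j}]_j/\sqrt n$ and $\Phi_\ell=[\phi_\ell(g_{\ell j})]_j/\sqrt n$. Then*

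$$W_\ell=\Pi G_\ell(\Pi-Q_\ell Q_\ell^\top)+\Pi Z_\ell Q_\ell^\top,\tag{6}$$

*where $Q_\ell$ has orthonormal columns in $e^\perp$. The matrices $Q_\ell$ and the gates at the $m$ inputs are functions of the $g$'s. The difference $Q_\ell-\Phi_{\ell-1}$ is tiny. So is $W_\ell-W_\ell^\circ$, where*

$$W^\circ_\ell=\bar G_\ell+(Z_\ell-\bar G_\ell\Phi_{\ell-1})\Phi_{\ell-1}^\top,\qquad\bar G_\ell=\Pi G_\ell\Pi .\tag{7}$$

*Overwhelmingly, the gates of layer $\ell$ at $x_j$ equal $\operatorname{sgn}g_{\ell j}$ in every coordinate where $|g_{\ell j}|>n^{-1/3}$.*

*Proof.* Let $H_\ell$ have the normalized vectors $\Pi h_{\ell-1}(x_j)$ as columns. Put $\Sigma_\ell=H_\ell^\top H_\ell$ and $Q_\ell=H_\ell\Sigma_\ell^{-1/2}$. In degenerate cases, take any orthonormal $m$-frame in $e^\perp$ whose span contains those vectors. With an independent copy $\Gamma'_\ell$ of $\Gamma_\ell$, define
$$Z_\ell=\Gamma_\ell Q_\ell,\qquad G_\ell=\Gamma_\ell(I-Q_\ell Q_\ell^\top)+\Gamma'_\ell Q_\ell Q_\ell^\top .$$
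Given the inputs and the earlier layers, these are independent matrices with independent $\mathcal N(0,1/n)$ entries. This proves the independence and (6).

The vector $z_\ell(x_j)$ is a positive multiple of column $j$ of $\sqrt n\,\Pi Z_\ell\Sigma_\ell^{1/2}$. By induction, all $H_\ell$ and all gates are therefore functions of the $g$'s.

By concentration of independent sums, $\Phi_\ell^\top\Phi_\ell-I$, $Z_\ell^\top Z_\ell-I$, $e^\top\Phi_\ell$ and $e^\top Z_\ell$ are tiny. In particular $H_1-\Phi_0$ is tiny. Suppose $H_\ell-\Phi_{\ell-1}$ is tiny. Then so are $\Sigma_\ell-I$ and $Q_\ell-\Phi_{\ell-1}$. The entries of the $g$'s are overwhelmingly $\tilde O(1)$, so each entry of $\sqrt n\,(\Pi Z_\ell\Sigma_\ell^{1/2}-Z_\ell)$ is tiny. This gives the claim on the gates. Since $f$ is Lipschitz and positively homogeneous, it also shows that $H_{\ell+1}-\Phi_\ell$ is tiny, which continues the induction. Substitution in (6) gives (7). ∎

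We next describe the large-$n$ limit of products of these matrices. Let $\mathcal D$ be the algebra of polynomially bounded functions of independent scalar Gaussians, also written $g_{\ell j}$. Let $\mathcal D_j$ consist of the functions of $(g_{\ell j})_\ell$ alone. Let $\mathcal G$ be the $*$-algebra generated by free circular elements $\gamma_1,\dots,\gamma_L$, and let $\mathcal H$ be the $L^2$ space of the free product of $\mathcal D$ and $\mathcal G$.

The space $\mathcal H$ is spanned by $1$ and the *reduced products*, whose letters have mean zero and alternate between $\mathcal D$ and $\mathcal G$. Reduced products with different lengths or alternation patterns are orthogonal. Otherwise their inner product is the product of the inner products of corresponding letters (Mingo and Speicher, 2017).

**Lemma A.2 (Gaussian products).** *Let $a$ be a product of boundedly many factors $G_\ell$, $G_\ell^\top$, $\Pi$ and diagonal matrices. Suppose the diagonal entries are functions of the $g$'s bounded by $O(1+\max_{\ell,j}\|g_{\ell j}\|_\infty)$.*

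*(i) If $\Pi$ does not occur, then $\mathbb E_Ga$ is diagonal. For vectors $y,y'$ of bounded norm that depend only on the $g$'s, $\;y^\top(a-\mathbb E_Ga)y'=\tilde O(n^{-1/2})$ overwhelmingly.*

*(ii) Suppose each diagonal factor is $\operatorname{diag}\psi(g_{\ell j})$ with $|\psi(t)|=O(1+|t|)$. Let $a$ act on $\mathcal H$ with $G_\ell$, $G_\ell^\top$, $\operatorname{diag}\psi(g_{\ell j})$ as left multiplication by $\gamma_\ell$, $\gamma_\ell^*$, $\psi(g_{\ell j})$, and with $\Pi$ as the projection onto $1^\perp$. Then $e^\top ae=\langle1,a1\rangle+\tilde O(n^{-1/2})$, overwhelmingly and in every $L^p$.*

*Proof.* (i) Conjugating all $G_\ell$ by one diagonal sign matrix preserves their law and fixes the diagonal factors. Hence $\mathbb E_Ga$ commutes with every such matrix and is diagonal. The gradient of $y^\top ay'$ with respect to the $G$'s has mean square $\tilde O(1)$. The Gaussian Poincaré inequality gives conditional variance $\tilde O(1/n)$, and polynomial concentration finishes the proof.

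(ii) Expanding $\Pi=I-ee^\top$ reduces both sides to the same polynomial in expressions without $\Pi$. For such an expression, (i) replaces $e^\top ae$ by $n^{-1}\mathbb E_G\operatorname{tr}a$. Wick's formula writes this as a sum over pairings of products of normalized traces of diagonal factors. The non-crossing pairings that match each $G_\ell$ with a $G_\ell^\top$ have weight one, and all others have weight $O(1/n)$. Each normalized trace is an average of $n$ independent variables, so it is within $\tilde O(n^{-1/2})$ of its mean. The resulting sum is the formula for the free moment (Voiculescu, 1991; Mingo and Speicher, 2017). All quantities have polynomially bounded moments, which gives the $L^p$ statement. ∎

### A.2 Proof of Theorem 4.1 (gate independence)

Apply Lemma A.1 with $m=\lceil n^{c_0}\rceil$. Adjoin independent standard Gaussian vectors $g_{\ell j}$ for $m<j\le2m$. These do not occur in $W^\circ$. We will show that the two halves $j\le m$ and $j>m$ produce nearly the same averages.

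In this proof, words may also contain letters $T_\ell$. For $j\le2m$, let $w_j$ be the value of $w$ at
$$W_\ell=W_\ell^\circ,\qquad S_\ell=\operatorname{diag}\operatorname{sgn}g_{\ell j},\qquad T_\ell=\operatorname{diag}\mathbb 1[\,|g_{\ell j}|\le n^{-1/3}].$$
Let $w_j^G$ be the same product with $\bar G_\ell$ in place of $W_\ell^\circ$. All these matrices have norm $O(1)$ overwhelmingly.

Call a family $(Y_j)_{j\le2m}$ *left-thin* if $\|\sum_jY_jY_j^\top\|=O(1)$, and *right-thin* if its transposes are left-thin. Call it *thin* if it is a sum of boundedly many such families. Tiny families are left-thin, and left-thinness survives right multiplication by any bounded family. The Cauchy–Schwarz inequality for operators gives, for any index set and any bounded family $(Y'_j)$,

$$\Big\|\frac1m\sum_jY_j\otimes Y'_j\Big\|\le O(1)\,\Big\|\frac1m\sum_jY_jY_j^\top\Big\|^{1/2}.\tag{8}$$

So a thin family contributes $O(m^{-1/2})$ to an average of tensor products.

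**Step 1: three estimates.** Let $a$ be a word and put $\bar a=\mathbb E[a_j^G\mid G]$, which does not depend on $j$. Let $P,P'$ be any of the matrices $Z_\ell,\Phi_\ell$. Column $p_i$ of $P$ has the form $\operatorname{diag}\psi(g_{\ell i})\,e$ with $\psi$ of mean zero. Set $\delta_j=0\in\mathbb R^m$ for $j>m$. We claim:

- **(a)** $P'^\top a_j^GP=\alpha I+\beta\,\delta_j\delta_j^\top$ and $P^\top a_j^Ge=\beta'\delta_j$ up to tiny errors, where $\alpha,\beta,\beta'$ are bounded numbers independent of $j$.
- **(b)** The families $\Pi a_j^Ge$ and $\Pi a_j^GP\delta_j$ are left-thin.
- **(c)** The family $\Pi(a_j^G-\bar a)P$ is left-thin.

By Lemma A.2(ii), each entry in (a) is within a tiny error of its expectation. The expectation vanishes if some index $i\ne j$ occurs exactly once, because $p_i$ has mean zero. The remaining expectations depend only on which indices coincide. This proves (a).

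For (b), let $\mathcal H_j$ be the span of the reduced products whose $\mathcal D$-letters all lie in $\mathcal D_j$ and whose rightmost letter is a $\mathcal D$-letter. Left multiplication by $\mathcal G$ preserves $\mathcal H_j$. Left multiplication by $\mathcal D_j$ preserves the span of $1$ and $\mathcal H_j$. Every $G$ in $a_j^G$ is flanked by $\Pi$, which removes the component along $1$. So the vectors in (b) correspond to elements of $\mathcal H_j$. For $j\ne j'$ the spaces $\mathcal H_j$ and $\mathcal H_{j'}$ are orthogonal, because their rightmost letters are. By Lemma A.2(ii), each family in (b) has a Gram matrix with bounded diagonal and tiny off-diagonal entries. Its norm is bounded, which proves (b).

For (c), consider the vectors $y_{ij}=(a_j^G-\bar a)p_i$ with $i\ne j$. Represent each occurrence of $\bar a$ as an average over fresh Gaussian vectors. The $L^p$ part of Lemma A.2(ii) and Jensen's inequality then show that $\langle y_{ij},y_{i'j'}\rangle$ is within a tiny error of its expectation. This expectation vanishes unless $\{i,j\}=\{i',j'\}$, as one sees by integrating over an index that occurs only once. Each row of the Gram matrix thus has at most two entries that are not tiny, so $\|\sum_{i\ne j}y_{ij}y_{ij}^\top\|=O(1)$. The columns with $i=j$ are handled by (b) and $\|\bar aP\|=O(1)$. This proves (c).

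**Step 2: the correction does not depend on $j$.** By (7), $w_j-w_j^G$ is a sum of boundedly many terms
$$\pm\,a^G_{0,j}\,P_1P_1'^\top a^G_{1,j}\,P_2P_2'^\top\cdots P_tP_t'^\top a^G_{t,j},\qquad t\ge1,$$
where $a_0,\dots,a_t$ are words. Apply (a) to the inner $m\times m$ factors. Up to a tiny error, the term becomes
$$a^G_{0,j}P_1(\alpha I+\beta\,\delta_j\delta_j^\top)P_t'^\top a^G_{t,j},$$
with new bounded numbers $\alpha,\beta$ independent of $j$. Multiply by $\Pi$ on both sides. The $\beta$ part is left-thin by (b). By (c), applied at both ends, the $\alpha$ part equals $\alpha\,\Pi\bar a_0P_1P_t'^\top\bar a_t\Pi$ plus a thin family. Hence

$$\Pi w_j\Pi=\Pi w_j^G\Pi+K_w+\text{thin}\qquad(j\le2m),\tag{9}$$

for one bounded matrix $K_w$. If we multiply on the right by $e$ instead, the second formula in (a) turns each term into a bounded multiple of $a^G_{0,j}P_1\delta_j$ plus a tiny error. So the family $\Pi w_je$ is left-thin by (b).

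**Step 3: the two halves agree.** Given $G$, the pairs $(w_j^G,w_j'^G)$ for $j\le2m$ are independent and identically distributed. By matrix Hoeffding, the averages of $w_j^G$, of $w_j'^G$ and of $w_j^G\otimes w_j'^G$ over the two halves agree within $\tilde O(m^{-1/2})$. By (8) and (9), so do the averages of $\Pi w_j\Pi\otimes\Pi w_j'\Pi$.

In the second half the diagonal letters are independent of $W^\circ$. Apply matrix Hoeffding given $W^\circ$, and then replace $W^\circ$ by $W$. This yields

$$\frac1m\sum_{j\le m}\Pi w_j\Pi\otimes\Pi w'_j\Pi=\mathbb E_\sigma[\Pi w\Pi\otimes\Pi w'\Pi]+\tilde O(m^{-1/2}).\tag{10}$$

Under $\mathbb E_\sigma$, a letter $T_\ell$ is independent of the signs and has mean $O(n^{-1/3})I$.

**Step 4: the true gates.** Now let $w,w'$ contain no $T_\ell$, and let $w(x_j)$ denote the value at the true weights and gates. Replace the letters one at a time. By Lemma A.1, the difference $Y_j=\Pi(w(x_j)-w_j)$ is tiny plus boundedly many terms $\Pi(aT_\ell)_jC_j$, with $a$ a prefix of $w$ and $\|C_j\|=O(1)$. Equation (10) for the words $aT_\ell a^\top$ and $I$ gives
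$$\Big\|\frac1m\sum_{j\le m}Y_jY_j^\top\Big\|=\tilde O(m^{-1/2}).$$
By (8), equation (10) therefore holds for the true words with error $\tilde O(m^{-1/4})$. Together with the end of Step 2, the same bound shows that the average of $(\Pi w(x_j)e)(\Pi w(x_j)e)^\top$ has norm $\tilde O(m^{-1/2})$.

Finally, the inputs are independent given $W$. So both averages are within $\tilde O(m^{-1/2})$ of their $\mathbb E_x$-expectations. This proves (2) and (3) with $c=c_0/5$. ∎

### A.3 Proof of Lemma 4.2 (individual neurons)

We prove (i), (ii) and (iv) jointly over $W$ and one input, using Lemma A.1 with $m=1$. Markov's inequality then gives the statements for fixed $W$.

**(i) and (ii).** Let $w$ be a word, and let $w^\sharp$ result from replacing each $W_\ell$ by $G_\ell$ while keeping the true gates. Substitute (7) into $w$ and expand every $\Pi$. Each term other than $w^\sharp$ has a rightmost rank-one factor $yy'^\top$, where $y'$ has entries $\tilde O(n^{-1/2})$. To its right stands a product $a$ without $\Pi$. Since $\mathbb E_Ga$ is diagonal, Lemma A.2(i) gives $y'^\top a\delta_k=\tilde O(n^{-1/2})$. Hence, overwhelmingly,
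$$w_{kk'}=(\mathbb E_Gw^\sharp)_{kk'}+\tilde O(n^{-1/2})\quad\text{for all }k,k'.$$
Part (i) now follows from $\mathbb EG_\ell=0$ and $\mathbb E\,G_\ell^\top DG_\ell=\mathbb E\,G_\ell DG_\ell^\top=(\operatorname{tr}D/n)I$.

For (ii), take $w=W_{L:\ell}^\top JW_{\ell:0}^\top$. The same identities give
$$\mathbb E_Gw^\sharp=(I+S_\ell)\prod_{a\ne\ell}\big(1+\operatorname{tr}S_a/n\big),$$
and $\operatorname{tr}S_a/n=O(n^{-1/3})$ overwhelmingly by Lemma A.1.

**(iii).** Take $m=\lceil n^{c_0}\rceil$. Put $\Xi_0=Z_0$ and $\Xi_\ell=W_\ell\Xi_{\ell-1}$, so that $\sqrt n\,(\Xi_\ell)_{kj}=\langle v_k,x_j\rangle$. By (6),
$$\Xi_\ell=\Pi G_\ell(\Pi-Q_\ell Q_\ell^\top)\Xi_{\ell-1}+\Pi Z_\ell\,Q_\ell^\top\Xi_{\ell-1}.$$
The matrix $G_\ell$ is independent of the $g$'s and $\Xi_{\ell-1}$ jointly. So $Q_{\ell+1}^\top$ times the first term is tiny. Also $Q_{\ell+1}^\top Z_\ell-\kappa I$ is tiny, where $\kappa=\mathbb E[g\phi_1(g)]>0$. By induction, $Q_\ell^\top\Xi_{\ell-1}-\kappa^{\ell-1}I$ is tiny.

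Consider $m^{-1}\sum_js_k(x_j)\langle v_k,x_j\rangle$. The first term of $\Xi_\ell$ contributes a conditionally Gaussian variable of mean zero and variance $O(1/m)$. The second contributes
$$\kappa^{\ell-1}\frac1m\sum_j|(g_{\ell j})_k|+o(1)=\kappa^{\ell-1}\sqrt{2/\pi}+o(1).$$
Given $W$, the same quantity is an average of independent subgaussian variables. It is therefore overwhelmingly within $o(1)$ of $\mathbb E_x[s_k\langle v_k,x\rangle]$, which proves (iii).

**(iv).** For $m=1$, each rank-one term in (7) can be written with diagonal matrices and $I-\Pi$, so Lemma A.2(ii) applies. On $\mathcal H$, writing $\phi_\ell$ for $\phi_\ell(g_\ell)$, the matrix $W_\ell^\circ$ acts as
$$\Pi\gamma_\ell\Pi+(g_\ell-\gamma_\ell\phi_{\ell-1})\langle\phi_{\ell-1},\cdot\rangle .$$
Replacing the true gates by $\sigma_\ell=\operatorname{sgn}g_\ell$ changes the vectors by $o(1)$. Indeed, the error is bounded by terms $O(\|T_\ell ae\|)$. On $\mathcal H$, the vector $a1$ is a fixed finite combination of reduced products, and $T_\ell$ is the indicator of an event of vanishing probability.

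The Gram matrices thus converge in probability to those of the corresponding vectors in $\mathcal H$. For $1\le\ell<L$, the components of greatest length in $B_\ell1$ and in $A_{\ell+1}^*1$ are
$$\gamma_L\sigma_{L-1}\cdots\sigma_{\ell+1}\gamma_{\ell+1}\big(\sigma_\ell-\langle\phi_\ell,\sigma_\ell\rangle\phi_\ell\big)\qquad\text{and}\qquad\gamma_1^*\sigma_1\cdots\gamma_\ell^*\sigma_\ell .$$
Both are nonzero, the first because the sign function is not a multiple of $\phi_\ell$. Their lengths are $2(L-\ell)$ and $2\ell$, while $B_L1=A_1^*1=1$ has length zero. Within each family the greatest lengths are distinct. Both families are therefore linearly independent, and the limiting Gram matrices are positive definite. ∎

### A.4 Proof of Proposition 4.3 (local conditioning)

**Independent signs.** We first prove the inequality with $\mathbb E_\sigma$ in place of $\mathbb E_x$. Dots denote derivatives along $X$. Adding an element of $\mathfrak g$ leaves $\dot J$ unchanged and adds an arbitrary multiple of $v_k$ to each $\dot v_k$. We may thus assume $\dot v_k\perp v_k$ for all $k$.

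By (5), the Fourier coefficient of $\dot J$ at $\sigma_k$ is $\dot u_kv_k^\top+u_k\dot v_k^\top$. Its squared norm is $(1+o(1))(\|\dot u_k\|^2+\|\dot v_k\|^2)$. Parseval's identity bounds $\sum_k(\|\dot u_k\|^2+\|\dot v_k\|^2)$ by $O(\mathbb E_\sigma\|\dot J\|_F^2)$. This sum includes $\|X_1\|_F^2$ and $\|X_L\|_F^2$.

For $q,p$ in consecutive hidden layers $\ell,\ell-1$, the coefficient at $\sigma_q\sigma_p$ is
$$(X_\ell)_{qp}\,u_qv_p^\top+(W_\ell)_{qp}\big(\dot u_qv_p^\top+u_q\dot v_p^\top\big).$$
Rows and columns of $W_\ell$ have bounded norm. Summing over $q,p$ and using Parseval again gives $\|X_\ell\|_F^2=O(\mathbb E_\sigma\|\dot J\|_F^2)$. This proves the inequality for independent signs.

**True gates.** We may assume $X\perp\mathfrak g$. Split each layer into four parts,
$$X_\ell=\Pi X_\ell\Pi+e\beta_\ell^\top+\alpha_\ell e^\top+\tau_\ell ee^\top,\qquad\alpha_\ell,\beta_\ell\perp e,$$
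and split $\dot J$ accordingly. A cross term between different parts is bounded by $O(\|X\|_F)$ times a sum of quantities
$$\|X_a^\top\Pi B_a^\top B_be\|\qquad\text{or}\qquad\|X_a\Pi A_aA_b^\top e\|.$$
By (3), all cross terms have expectation $o(1)\|X\|_F^2$.

By (2) and the inequality for independent signs, the first part contributes at least $c\operatorname{dist}_F(\Pi X\Pi,\mathfrak g)^2-o(1)\|X\|_F^2$.

On the event in Lemma 4.2(iv), the other three parts have squared norms at least
$$c\sum_\ell\|A_\ell^\top\beta_\ell\|^2,\qquad c\sum_\ell\|B_\ell\alpha_\ell\|^2,\qquad c^2\sum_\ell\tau_\ell^2 .$$
The exceptional inputs cost $o(1)\|X\|_F^2$. For $\ell>1$, Parseval gives
$$\mathbb E_\sigma\|A_\ell^\top\beta\|^2\ge\sum_k\beta_k^2\|v_k\|^2=(1+o(1))\|\beta\|^2,$$
and for $\ell=1$ the bound is trivial. By (2) it transfers to $\mathbb E_x$ when $\beta\perp e$. The same argument applies to $B_\ell\alpha$. Altogether,
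$$\mathbb E_x\|\dot J\|_F^2\ge c'\big(\operatorname{dist}_F(\Pi X\Pi,\mathfrak g)^2+\|X-\Pi X\Pi\|_F^2\big)-o(1)\|X\|_F^2\ge\big(c'/2-o(1)\big)\|X\|_F^2 .\qquad∎$$

### A.5 Proof of Theorem 3.2 (recovery)

Fix weights satisfying Lemma 4.2, Proposition 4.3, and Theorem 4.1 for the finitely many words used below. Implicit constants do not depend on $\eta$. We take $\eta$ small and then $n$ large. By matrix Hoeffding, a batch average of a bounded matrix function of the input is within $O(\eta^4)$ of its mean with high probability. We use this boundedly many times. Also, with high probability all $2N$ inputs satisfy Lemma 4.2(ii).

**Stage 1.** For unit vectors $y,y'$, equation (5) and Parseval give
$$\mathbb E_\sigma(y^\top Ry')^2=\sum\langle y,u_{k_t}\rangle^2\,\omega_{k_tk_{t-1}}^2\cdots\omega_{k_2k_1}^2\,\langle v_{k_1},y'\rangle^2=\tilde O(1/n).$$
Indeed, a chain has $t-1$ factors $\omega^2=\tilde O(1/n)$ and $t-2$ inner indices, while $\|U\|,\|V\|=O(1)$.

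The matrix $R=\Pi R\Pi$ is a sum of words. By (2) and matrix Hoeffding for $R\otimes R$, we get $\operatorname{avg}_1(y^\top R(x_j)y')^2=O(\eta^4)$ for all unit $y,y'$ simultaneously. By Cauchy–Schwarz, $\|\operatorname{avg}_1(t_j-\bar t)R(x_j)\|=O(\eta^2)$ for every $t$.

Since $(\Pi S_\ell\Pi)_{kk}=s_k+O(1/n)$, equation (2) shows that $\mathbb E_xs_k$ and $\mathbb E_xs_ks_{k'}$ are $o(1)$ for $k\ne k'$. By scalar Hoeffding and a union bound, all the corresponding batch averages are $O(\eta^4)$. Put $c_k(t)=\operatorname{avg}_1t_js_k(x_j)$. Using $\|\sum_kb_ku_kv_k^\top\|=O(\max_k|b_k|)$, we obtain

$$\widehat J[t]=\sum_kc_k(t)\,u_kv_k^\top+O(\eta^2)\qquad\text{for all }t.\tag{11}$$

Suppose $h$ units have $|c_k(t)|>\eta^{3/2}$. The Gram matrix of their normalized patterns has norm at most $1+O(h\eta^4)$. So $h\eta^3\le1+O(h\eta^4)$, and $h\le2\eta^{-3}$. For this bounded set of units, the $u_k$ are orthonormal up to $o(1)$, and so are the $v_k$. The other units contribute $O(\eta^{3/2})$ to (11). Therefore
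$$\|\widehat J[t]\|=\max_k|c_k(t)|+O(\eta^{3/2}).$$

Every true pattern passes the test. Conversely, a passing $t$ has $|c_k(t)|\ge1-2\eta$ for some $k$. It then differs from the pattern of $k$, or its negative, in at most $\eta N$ places. All other coefficients are $O(\eta)$, so $\widehat J[t]=\pm u_kv_k^\top+O(\eta)$. Its top singular vectors are within $O(\eta)$ of $\pm u_k$ and $\pm v_k$. Lemma 4.2(ii) gives
$$|\hat u^\top\widehat J_j\hat v|=1+s_k(x_j)+O(\eta),$$
so every gate is decoded correctly. Distinct units have distinct patterns on the first batch. The retained pairs thus correspond bijectively to the hidden units, and we label them accordingly. We have $\hat v_k=\epsilon_kv_k+O(\eta)$ for some signs $\epsilon_k$.

**Stage 2.** Condition on the first batch. For large $C_0$, the semidefinite program is feasible with slack, as witnessed by $V\operatorname{diag}(\epsilon)$. The variables $s_k(x_j)\langle\hat v_k,x_j\rangle$ on the second batch are independent and subgaussian. Their mean is $\epsilon_k\mathbb E_x[s_k\langle v_k,x\rangle]+O(\eta)$. By Lemma 4.2(iii) and a union bound, all $\epsilon_k$ are found with high probability.

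On this event $Y_0=V+\Delta_0$, where $\Delta_0$ is a function of $W$ and the first batch. It has operator norm $O(1)$ and columns of norm $O(\eta)$.

Let $\mathbf S$ be the diagonal matrix of all gates. Two estimates follow from Theorem 4.1:

$$\|\mathbb E_x[s_kJ]-u_kv_k^\top\|=O(n^{-c}),\tag{12}$$

$$\mathbb E_x[JV\mathbf S]=U+o(1),\qquad\mathbb E_x[J^\top U\mathbf S]=V+o(1).\tag{13}$$

For (12), apply (2) to $J$ and $S_\ell$, and take the $(k,k)$ entry of the second factor. For (13), apply (4) to each block $JW_{\ell:0}^\top S_\ell$. Its $\mathbb E_\sigma$-mean is $W_{L:\ell}\operatorname{diag}(\|v_k\|^2)$. The $ee^\top$ term vanishes because $e^\top J=0$, and $\Pi W_{L:\ell}\Pi=W_{L:\ell}$. The second identity is symmetric.

Define $\Delta_{i+1}$ by multiplying column $k$ of $\Delta_i$ by $\mathbb E_x[s_kJ]-u_kv_k^\top$ for even $i$, and by its transpose for odd $i$. These matrices do not depend on the second batch. For even $i$,
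$$\mathbb E_x[J\Delta_i\mathbf S]=\Delta_{i+1}+U\operatorname{diag}\big(\langle v_k,\Delta_i\delta_k\rangle\big)=\Delta_{i+1}+O(\eta),$$
and symmetrically for odd $i$. For bounded $i$, it follows that $\|\Delta_i\|=O(1)$. By (12), the columns of $\Delta_i$ have norm $O(\eta n^{-ci})$.

Suppose $i$ is even and $Y_i=V+\Delta_i+O(\eta)$ in operator norm. Apply matrix Hoeffding to $J(x_j)(V+\Delta_i)\mathbf S_j$. Bound the remainder and the noise by the triangle inequality, which needs no independence. With (13), this gives $Y_{i+1}=U+\Delta_{i+1}+O(\eta)$. The odd step is symmetric.

Choose an even $r\ge1/c$. Then $\|\Delta_r\|_F$ and $\|\Delta_{r+1}\|_F$ are $o(1)$, so
$$\|\widehat U-U\|+\|\widehat V-V\|=O(\eta).$$

**Stage 3.** It follows that $\widehat\Omega=\mathbb E_x[\mathbf SU^\top JV\mathbf S]+O(\eta)$. By (5) and Lemma 4.2(i), the $(a,b)$ block of the corresponding $\mathbb E_\sigma$-mean is as follows.

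- For $a>b$ its entries are $\|u_q\|^2\omega_{qp}\|v_p\|^2$, so it is $W_{a:b}+o(1)$.
- For $a=b$ it is $\operatorname{diag}(u_q^\top W_{L:0}v_q)=I+o(1)$.
- For $a<b$ its entries are $\langle u_q,u_p\rangle\,\omega_{pq}\,\langle v_q,v_p\rangle=\tilde O(n^{-3/2})$, so it is $o(1)$.

By (4), the blocks of $\widehat\Omega$ equal these up to a bounded multiple of $ee^\top$ and an error $O(\eta)$. The rows of $ee^\top$ have norm $n^{-1/2}$. Hence a row belonging to layer $a$ has squared norm $a+O(\eta)$, and every unit is assigned its true layer. Multiplication by $\Pi$ removes the $ee^\top$ terms. So $\|\widehat W_\ell-W_\ell\|=O(\eta)$ for all $\ell$.

**Stage 4.** Rescale the hidden units of $W$ one layer at a time, from the input side, so that the second component of $F$ vanishes. Rows have norm $1+o(1)$, so all scaling factors are $1+O(\eta)$. The resulting copy $W^\star$ lies in $\mathcal B$ for a suitable $C_1$, and
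$$\|F(W^\star)-y\|_F\le\max_j\|E_j\|_F .$$

We show that the derivative $dF_W$ is bounded below. Write a direction $X$ as an element of $\mathfrak g$, with diagonals $\Lambda_\ell$, plus $X^\perp\perp\mathfrak g$. Let $\rho$ be the second component of $dF_WX$. Its coordinate at a unit $k$ of layer $\ell$ is
$$(1+O(\eta))(\Lambda_\ell)_{kk}+\big\langle\operatorname{row}_k(X^\perp_\ell-W_\ell\Lambda_{\ell-1}),\operatorname{row}_k\widehat W_\ell\big\rangle .$$
Thus $\|\Lambda_\ell\|_F=O(\|\rho\|+\|X^\perp\|_F+\|\Lambda_{\ell-1}\|_F)$. By induction, $\|X\|_F=O(\|\rho\|+\|X^\perp\|_F)$. Apply Proposition 4.3, and matrix Hoeffding to the matrix of the quadratic form $X\mapsto\|\dot J\|_F^2$. For all $X$ this gives
$$\|dF_WX\|_F^2\ge c\|X^\perp\|_F^2+\|\rho\|^2-O(\eta^4)\|X\|_F^2\ge c'\|X\|_F^2 .$$

On $\mathcal B$, every weight matrix is within $O(\eta)$ of the true one in operator norm, and hence so is every $B_\ell$ and $A_\ell$. As operators between Frobenius norms, all derivatives of $F$ on $\mathcal B$ are therefore within $O(\eta)$ of $dF_W$. In particular, the spectrum of $\mathcal L^*\mathcal L$ lies in an interval $[c_2,C_2]$, with $c_2>0$ and $C_2$ independent of $\eta$ and $n$. Since $\mathcal B$ is convex, every $W'\in\mathcal B$ satisfies
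$$\|F(W')-F(W^\star)-\mathcal L(W'-W^\star)\|_F=O(\eta)\|W'-W^\star\|_F .$$

Take $\mu=1/C_2$. Projection onto $\mathcal B$ does not increase the distance to $W^\star$. So one iteration $W'\mapsto W''$ satisfies
$$\|W''-W^\star\|_F\le\big(1-c_2/C_2+O(\eta)\big)\|W'-W^\star\|_F+O\big(\max_j\|E_j\|_F\big).$$
For small $\eta$ the factor is a constant below one. The initial distance is $O(\sqrt n)$, so $O(\log(n/\varepsilon))$ iterations give (ii).

Stage 1 examines $2^N=n^{O(1)}$ sign vectors. The semidefinite program is solved once, with constant slack. All other work consists of matrix products and singular value decompositions, for which accuracy $\varepsilon/n^{O(1)}$ suffices. ∎

### A.6 Proof of Theorem 3.3 (lower bounds)

In each case we construct a network $W'$ that has the same law as $W$ given the inputs and produces the same observations. We show that, with high probability, only $o(n)$ rows of $W_1'$ lie within angle $\pi/6$ of any row of $W_1$. An output that finds both first layers would force at least $n/3$ such rows. The two success probabilities are equal, so each is at most $1/2+o(1)$.

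Both constructions use (6) for $\ell=1$, which holds for any $N<n$ inputs.

**(i).** Partition the first hidden layer into at most $2^N\le n^{1-\gamma}$ classes by gate pattern. In the coordinate space of each class, take the subspace orthogonal to $\mathbf 1$ and to all $z_1(x_j)$. Let $\mathsf O$ act on these subspaces by independent Haar orthogonal maps, and as the identity on their orthogonal complement. Set $W_1'=\mathsf OW_1$ and $W_2'=W_2\mathsf O^\top$.

The map $\mathsf O$ commutes with $\Pi$ and every $S_1(x_j)$, and it fixes every $z_1(x_j)$. So all observed knowledge matrices and pre-activations are unchanged. Conditioning on the inputs, $Z_1$ and $\mathsf O$, equation (6) and rotation invariance show that the law is unchanged too.

The rotated subspaces have total codimension at most $2^N(N+1)=o(n)$. At most $n^{1-\gamma/2}$ units lie in classes smaller than $n^{\gamma/2}$. For all but $o(n)$ units $k$, the vector $\mathsf O^\top\delta_k$ is therefore, given $W$, within $o(1)$ of a uniform unit vector in a space of dimension at least $n^{\gamma/2}-N-1$. Concentration on the sphere gives
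$$\max_{k'}|\delta_k^\top\mathsf OW_1W_1^\top\delta_{k'}|=o(1)$$
for all these $k$. All rows have norm $1+o(1)$, so the claim follows.

**(ii).** Replace $G_1$ in (6) by an independent copy. This changes no pre-activation on the sample. By concentration, all entries of $W_1'W_1^\top-(N/n)I$ are $o(1)$. Every cosine between a row of $W_1'$ and a row of $W_1$ is thus at most $1/2+o(1)<\cos(\pi/6)$. ∎

## References

- M. Armenta. Hidden activations are not enough I: Knowledge matrices as higher representations. arXiv:2609.34166, 2026.
- M. Armenta and P.-M. Jodoin. The representation theory of neural networks. *Mathematics*, 2021.
- J. Ba, J. Kiros and G. Hinton. Layer normalization. arXiv:1607.06450, 2016.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
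- J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. *NeurIPS*, 2022.
- A. Brock, S. De and S. Smith. Characterizing signal propagation to close the performance gap in unnormalized ResNets. *ICLR*, 2021.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
- A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. *NeurIPS*, 2023.
- C. Fiedler, M. Fornasier, T. Klock and M. Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. *Appl. Comput. Harmon. Anal.*, 2023.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
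- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.
- S. Leblanc, A. Rasolomanana and M. Armenta. Hidden activations are not enough: A general approach to neural network predictions. Preprint, 2024.
- S. Milli, L. Schmidt, A. Dragan and M. Hardt. Model reconstruction from model explanations. *Conference on Fairness, Accountability, and Transparency*, 2019.
- J. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.
- M. Phuong and C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.
- D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
- T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
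- P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.
- G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.
- K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.
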